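# Sparse Activations under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

On the Boolean hypercube, a wide ReLU layer can act as a perfect switch: each neuron fires rarely, yet every input activates exactly one. We ask how close a layer can come to this when its inputs are log-concave. In particular, how often must a sparsely activated layer be *silent*, with no active neuron at all?

We prove that neurons with firing probabilities $p_1,\dots,p_s\le 1/e$ are all inactive with probability at least $\prod_j(1-ep_j)$. This holds for every log-concave distribution, in every dimension, and the factor $1-ep$ is optimal for every $p$. For rarely firing neurons of which typically $k$ are active, the least possible probability of silence is $\exp(-(e+o(1))k)$. For $1$-sparse layers we determine exactly which firing probabilities can occur. When all of them are small, essentially half of the inputs must be silent.

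## 1 Introduction

In the MLP layers of trained transformers, most neurons are inactive on any given input (Li et al., 2023). Awasthi, Dikkala, Kamath and Meka (2024) turned this observation into a hypothesis class and studied its learnability. We recall their class and add some terminology.

**Definition 1 (Sparsely Activated Networks).** A *layer* is a list of affine functions $\ell_j(x)=\langle w_j,x\rangle-b_j$ on $\mathbb R^n$, for $j\in[s]$. Neuron $j$ is *active* at $x$ if $\ell_j(x)>0$, and $N(x)$ is the number of active neurons. Let $\sigma(z)=\max\{z,0\}$. Given an input distribution $\mu$, the network $h=\sum_j u_j\sigma(\ell_j)$ belongs to $\mathcal H_{n,s,k}$ if $N\le k$ on the support of $\mu$. The *firing rates* and the *silent probability* are
$$p_j:=\Pr_{x\sim\mu}[\ell_j(x)>0],\qquad p_0:=\Pr_{x\sim\mu}[N(x)=0].$$

The sparsity is dynamic when all the rates are small, so that no fixed group of neurons does most of the work. Here are three examples.

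- **Addressing.** On $\{-1,1\}^d$, take the $s=2^d$ neurons $\langle a,x\rangle-d+1$, for $a\in\{-1,1\}^d$. Then $k=1$, $p_j=1/s$ and $p_0=0$. This layer underlies the junta and indexing constructions of Awasthi et al.
- **Independent neurons.** Here $p_0=\prod_j(1-p_j)$, which is about $e^{-\mathbb E N}$ for small rates.
- **Corners of a triangle.** Cut off the three corners of a triangle at the midpoints of its sides. Under the uniform distribution, $k=1$ and $p_0=p_1=p_2=p_3=1/4$. So convex domains allow less silence than independence does.

Awasthi et al. chose the hypercube because they expected sparsity and expressiveness to be harder to reconcile on continuous domains. The silent probability measures this tension. A network vanishes on its silent inputs, whatever its output weights are, and any feedforward network stacked on the layer is constant there. We therefore ask:

> *Under a log-concave input distribution, how often must a sparsely activated layer be silent?*

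Log-concave distributions include Gaussians, uniform distributions on convex bodies, and uniform Boolean inputs with standard Gaussian noise added. The union bound gives $p_0\ge1-\mathbb EN$, which says nothing once an average input activates one neuron. It is not evident that any positive bound survives as the width and dimension grow.

**Silence under log-concave distributions.** Our main result is a product bound that needs no assumption on the weights.

**Theorem 2 (Informal; see Theorem 7 and Corollary 13).** *Under any log-concave distribution, a layer with all rates at most $1/e$ satisfies*
$$p_0\ \ge\ \prod_{j=1}^s(1-ep_j).$$
*For every $p\in(0,1/e)$, there are sparsely activated networks with rates at most $p$ and $p_0\le O_p(\sqrt s)\,(1-ep)^s$.*

The proof bounds the joint distribution function of the pre-activations by an exponential and evaluates that bound at random thresholds.

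It follows that a network in $\mathcal H_{n,s,k}$ with small rates has $p_0\ge e^{-O(k)}$. In the other direction, we construct such networks with $p_0\le k!/(k+1)^k$. Hence sparsity $k=\Theta(\log(1/\varepsilon))$ is what it takes to respond to all but an $\varepsilon$ fraction of a log-concave distribution. On the hypercube, $k=1$ suffices even for $\varepsilon=0$.

**Sparsity on a fraction of the inputs.** Awasthi et al. also suggest studying layers that are sparse only with high probability. For these we find the exact exponent. The lower bound needs sparsity on just a constant fraction of the inputs, say one percent.

**Theorem 3 (Informal; see Theorem 14).** *Fix $\alpha\in(0,1)$. Over log-concave distributions and layers with $\Pr[N\le k]\ge\alpha$ and rates at most $\delta$, the infimum of $p_0$ is $\exp(-(e+o(1))k)$, as $k\to\infty$ and $\delta\to0$.*

**One active neuron.** For $k=1$ we obtain a complete characterization.

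**Theorem 4 (Informal; see Theorem 17).** *A probability vector $(p_0,p_1,\dots,p_s)$ with $p_1,\dots,p_s>0$ arises from a $1$-sparse network under some log-concave distribution if and only if*
$$\sum_{j=1}^s\frac{p_j}{p_0+2p_j}\le1 .$$

In particular, rates at most $\delta$ force $p_0\ge\frac12-\delta$, and equality occurs for arbitrarily small $\delta$. Addressing thus has a log-concave analogue of any width, but it can reach only about half of the inputs.

### 1.1 Related Work

The closest work on $\mathcal H_{n,s,k}$ over continuous domains is by Li, Sha, Jiang, Gao and Han (2026). They show that a bias-free network that is $k$-sparse on a Euclidean ball has at most $2k$ nonzero neurons, and that biases allow many neurons with disjoint caps. Their subject is Rademacher complexity, and their cap construction places the input distribution on the cap centers. We study how much log-concave mass the active regions can cover.

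For Gaussian inputs, the inequality of Khatri (1967) and Šidák (1967) gives $p_0\ge\prod_j(1-2p_j)$ when all $p_j\le1/2$. It has been extended to nonsymmetric slabs (Szarek and Werner, 1999) and to symmetric convex sets (Royen, 2014), and refined by Assouline, Chor and Sadovsky (2024). These results are specific to Gaussians, and Corollary 13 shows that the bound $\prod_j(1-2p_j)$ fails for log-concave measures.

For general log-concave measures, Grünbaum's inequality (Grünbaum, 1960; Lovász and Vempala, 2007) shows that the centroid is silent when all $p_j<1/e$. Theorem 2 replaces this single point by a set of guaranteed measure. Apart from the union bound, we know of no earlier lower bound on $p_0$ in this generality that depends only on the rates.

Several ingredients come from elsewhere. The quantity $\mathbb E\,\sigma(1+f)$ in Lemma 8 is the conditional-value-at-risk relaxation of $\Pr[f>0]$ (Rockafellar and Uryasev, 2000; Nemirovski and Shapiro, 2006). Lemma 9 is a known tail comparison (see Pinelis, 1998; Bentkus, 2004). Our use of exponential variables is similar in spirit to the volume estimates of Barvinok and Rudelson (2021). Lemma 15 uses the random sampling idea of Clarkson and Shor (1989). Theorem 4 rests on an isoperimetric inequality developed for hit-and-run sampling (Lovász, 1999; Lovász and Vempala, 2007).

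## 2 Preliminaries

All logarithms are natural. Note that $\mathbb EN=\sum_{j\ge1}p_j$. Activation regions are open, so a neuron of rate zero is inactive on the whole support. Likewise, $N\le k$ almost surely if and only if $N\le k$ on the support.

### 2.1 Log-Concave Measures and Isoperimetry

A probability measure $\mu$ on $\mathbb R^n$ is *log-concave* if
$$\mu(tA+(1-t)B)\ge\mu(A)^t\mu(B)^{1-t}$$
for all closed sets $A,B$ and all $t\in(0,1)$. Equivalently, it has a log-concave density on an affine subspace (Prékopa, 1973; Borell, 1974). Its support is convex. The class is closed under affine images, convolution, and conditioning on closed convex sets of positive measure.

We use the fact that a closed concave function is the infimum of its affine majorants, in the following form.

**Lemma 5 (Rockafellar, 1970, Theorem 12.1).** *Let $\Psi:\mathbb R^s\to[0,1]$ be log-concave, upper semicontinuous and not identically zero. Then $\Psi(0)$ is the infimum of those $M>0$ for which some $\lambda\in\mathbb R^s$ satisfies $\Psi(c)\le Me^{\langle\lambda,c\rangle}$ for all $c$.*

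Let $x\neq y$ be points of a convex body $D$. Parametrize the chord of $D$ through them affinely by $[0,1]$, with $x$ at $u$ and $y$ at $v>u$. Their *cross-ratio distance* is
$$d_D(x,y):=\frac{v-u}{u(1-v)}\in(0,\infty].$$

**Lemma 6 (Lovász and Vempala, 2007).** *Let $\pi$ be a probability measure with a log-concave density whose support is a convex body $D$. Let $S_1,S_2,S_3$ be a measurable partition of $D$, with $d_D(x,y)\ge d$ for all $x\in S_1$ and $y\in S_2$. Then $\pi(S_3)\ge d\,\pi(S_1)\pi(S_2)$.*

## 3 Silence under Log-Concave Distributions

**Theorem 7.** *Let $\mu$ be log-concave. Every layer with $p_1,\dots,p_s\le1/e$ satisfies $p_0\ge\prod_{j=1}^s(1-ep_j)$.*

The main step is a statement about arbitrary convex constraints. If $\mathbb E\,\sigma(1+f_j)\le\kappa_j$, then Markov's inequality and the union bound show that all the $f_j$ are nonpositive with probability at least $1-\sum_j\kappa_j$. Log-concavity improves this to a product.

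**Lemma 8.** *Let $\mu$ be log-concave and let $f_1,\dots,f_s:\mathbb R^n\to\mathbb R$ be convex. Suppose that $\mathbb E_\mu\,\sigma(1+f_j)\le\kappa_j$, where $\kappa_j\in(0,1)$. Then*
$$\Pr_{x\sim\mu}[f_j(x)\le0\text{ for all }j]\ \ge\ \prod_{j=1}^s(1-\kappa_j).$$

**Proof.** For $c\in\mathbb R^s$, let $K_c=\{x:f_j(x)\le c_j\text{ for all }j\}$ and $\Psi(c)=\mu(K_c)$. By convexity, $tK_c+(1-t)K_{c'}\subseteq K_{tc+(1-t)c'}$, so $\Psi$ is log-concave. If $c^{(i)}\to c$, then $\limsup_i K_{c^{(i)}}\subseteq K_c$, so $\Psi$ is upper semicontinuous. It is positive when all the $c_j$ are large.

By Lemma 5, it suffices to show that $M\ge\prod_j(1-\kappa_j)$ whenever
$$\Psi(c)\le Me^{\langle\lambda,c\rangle}\qquad\text{for all }c\in\mathbb R^s. \tag{1}$$
Since $\Psi$ is nondecreasing in each coordinate and positive somewhere, (1) forces $\lambda_j\ge0$ for all $j$.

Fix $\eta>0$ and put $\theta_j=\lambda_j/\kappa_j+\eta$. Choose independent thresholds $\xi_j=-1+E_j/\theta_j$, where each $E_j$ is exponential with mean one. Then $\Pr[\xi_j\ge t]=e^{-\theta_j\sigma(1+t)}$ for every real $t$. By Fubini's theorem and Jensen's inequality,
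$$\mathbb E_\xi\Psi(\xi)=\mathbb E_{x}\exp\Big(-\sum_j\theta_j\sigma(1+f_j(x))\Big)\ \ge\ \prod_je^{-\theta_j\kappa_j}=\prod_je^{-\lambda_j-\eta\kappa_j}.$$
On the other hand, $\lambda_j/\theta_j\le\kappa_j<1$, so
$$\mathbb E_\xi e^{\langle\lambda,\xi\rangle}=\prod_j\frac{e^{-\lambda_j}}{1-\lambda_j/\theta_j}\ \le\ \prod_j\frac{e^{-\lambda_j}}{1-\kappa_j}.$$
Substitute $c=\xi$ in (1) and take expectations. The factors $e^{-\lambda_j}$ cancel, leaving $M\ge\prod_je^{-\eta\kappa_j}(1-\kappa_j)$. Now let $\eta\to0$. ∎

For an affine constraint, a suitable rescaling brings $\kappa_j$ within a factor $e$ of the firing rate.

**Lemma 9.** *Let $Z$ be a real log-concave random variable with $p=\Pr[Z>0]\in(0,1)$. Then $\mathbb E\,\sigma(1+aZ)\le ep$ for some $a>0$.*

**Proof.** The variable $Z$ is not constant, so it has a density. Its tail $T(t)=\Pr[Z>t]$ is log-concave and positive near $0$. A supporting line of $\log T$ at $0$ gives a real $a$ with $T(t)\le pe^{-at}$ for all $t$. We have $a>0$, because $T(t)\to1>p$ as $t\to-\infty$. Therefore
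$$\mathbb E\,\sigma(1+aZ)=a\int_{-1/a}^\infty T(t)\,dt\le a\int_{-1/a}^\infty pe^{-at}\,dt=ep.\qquad∎$$

**Proof of Theorem 7.** Discard the neurons of rate zero. We may assume that all $p_j<1/e$, since otherwise the product vanishes. Each $\ell_j(x)$ is a log-concave random variable, so Lemma 9 gives $a_j>0$ with $\mathbb E\,\sigma(1+a_j\ell_j)\le ep_j$. Apply Lemma 8 with $f_j=a_j\ell_j$ and $\kappa_j=ep_j$. ∎

**Corollary 10.** *Let $\mu$ be log-concave and suppose that $\mathbb EN\le k$, as holds for every $h\in\mathcal H_{n,s,k}$.*

1. *If all rates are at most $\delta<1/e$, then $p_0\ge\exp(-ek/(1-e\delta))$.*
2. *Whatever the rates are, there is a fixed set of at most $2ek$ neurons such that, with probability at least $e^{-2ek}$, no other neuron is active.*

**Proof.** The first part follows from Theorem 7 and the inequality $1-y\ge e^{-y/(1-y)}$ for $y\in[0,1)$. For the second, at most $2ek$ neurons have rate above $1/(2e)$. Apply the first part to the remaining ones. ∎

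For labels $y\in\{-1,1\}$, the squared loss $\frac12\mathbb E(h(x)-y)^2$ is at least $p_0/2$. So a network with rates at most $1/(2e)$ needs $k=\Omega(\log(1/\varepsilon))$ to fit any such labels to loss $\varepsilon$, however wide it is.

## 4 Extremal Networks in $\mathcal H_{n,s,k}$

We now show that Theorem 7 is tight. Fix $k\ge1$ and $s\ge k+2$, and write $m=k+1$. Consider the convex cone
$$C_{s,k}=\Big\{x\in\mathbb R^s:\ \sum_{i\in I}x_i\le0\ \text{ for every }I\subseteq[s]\text{ with }|I|=m\Big\}.$$
Let $\mu_{s,k}$ be the log-concave distribution with density proportional to $e^{x_1+\dots+x_s}$ on this cone. Its integrability is checked below. The *coordinate layer* $\ell_j(x)=x_j$ is $k$-sparse on all of $C_{s,k}$.

**The silent probability.** This example has the least silence among all $k$-sparse layers of width $s$ that treat their neurons symmetrically.

**Theorem 11.** *Let $\mu$ be log-concave and $h\in\mathcal H_{n,s,k}$, with $s\ge k+2$. If the law of $(\ell_1(x),\dots,\ell_s(x))$ is invariant under permutations, then*
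$$p_0\ \ge\ \rho_{s,k}:=\binom{s-1}{k}^{-1}\Big(\frac{s-m}{m}\Big)^k=\frac{k!}{(k+1)^k}\prod_{i=1}^k\frac{s-m}{s-i}.$$
*Equality holds for the coordinate layer under $\mu_{s,k}$.*

**Proof.** Let $X$ be the vector of pre-activations. Its support is convex and permutation invariant. Averaging a point of the support over the permutations of $m$ given coordinates makes those coordinates equal. Their common value is nonpositive by sparsity. Hence the support lies in $C_{s,k}$.

We may assume that $X$ has a density. Otherwise subtract $\eta Y$, where $Y$ has independent standard exponential coordinates. This preserves log-concavity, symmetry and membership in $C_{s,k}$, and $\Pr[X-\eta Y\le0]\to p_0$ as $\eta\downarrow0$. Let $f$ be the upper semicontinuous version of the density, which is log-concave and symmetric.

Every point of the chamber $W=\{x_1\ge\dots\ge x_s\}$ can be written uniquely as
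$$x=-r\mathbf 1+\sum_{i=1}^{s-1}a_id_i,\qquad a_i\ge0,\qquad d_i=\mathbf 1_{\{1,\dots,i\}}-\tfrac is\mathbf 1 .$$
Let $K=(-\infty,0]^s$. For $x\in W$, looking at the first coordinate and at the mean of the first $m$ coordinates gives
$$x\in K\iff\sum_ia_i\Big(1-\frac is\Big)\le r,\qquad x\in C_{s,k}\iff\sum_ia_i\Big(\frac{\min\{i,m\}}m-\frac is\Big)\le r .$$
Let $T$ be the linear map that fixes $r$, fixes $a_i$ for $i\ge m$, and multiplies $a_i$ by $\frac{(s-i)m}{i(s-m)}\ge1$ for $i\le k$. It maps $W\cap K$ onto $W\cap C_{s,k}$, and $\det T=1/\rho_{s,k}$.

Each $d_i$ has nonnegative partial sums and total sum zero. So $Tx$ majorizes $x$ for every $x\in W$. By Rado's theorem (see Marshall, Olkin and Arnold, 2011), this means that $x$ is a convex combination of permutations of $Tx$. Hence $f(x)\ge f(Tx)$, and
$$\frac1{s!}=\int_{W\cap C_{s,k}}f=\frac1{\rho_{s,k}}\int_{W\cap K}f(Tx)\,dx\le\frac1{\rho_{s,k}}\int_{W\cap K}f=\frac{p_0}{\rho_{s,k}\,s!}.$$

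Finally, $T$ preserves $\sum_ix_i$. The same change of variables therefore gives
$$\int_{C_{s,k}}e^{\sum_i x_i}\,dx=\frac1{\rho_{s,k}}\int_Ke^{\sum_i x_i}\,dx=\frac1{\rho_{s,k}}.$$
This proves both integrability and the equality case. ∎

**The number of active neurons.** A typical input uses at most about a $1/e$ fraction of the sparsity budget.

**Lemma 12.** *Let $\bar N=(k+3)/e$. The coordinate layer under $\mu_{s,k}$ satisfies $\mathbb EN\le\bar N$, and $\Pr[N>\bar N+t]\le\bar N/t^2$ for all $t>0$.*

**Proof.** Condition on the set $I$ of indices of the $k$ largest coordinates, on all coordinates outside $I$, and on $\sum_{i\in I}x_i$. Let $-a$ be the largest coordinate outside $I$. Almost surely $a>0$. For $i\in I$ write $x_i=a(y_i-1)$, so that $y_i\ge0$, and let $r=\sum_{i\in I}y_i$.

Membership in $C_{s,k}$ is the condition $r\le m$, and the density depends on $y$ only through $r$. So $y$ is conditionally uniform on the simplex $\{y\ge0:\sum_iy_i=r\}$, and $N$ counts the $y_i$ that exceed $1$.

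Any $q\le k$ specified coordinates all exceed $1$ with probability $(1-q/r)^{k-1}$ if $r>q$, and with probability zero otherwise. The conditional mean of $N$ is therefore at most
$$k\Big(1-\frac1m\Big)^{k-1}=\frac{m^2}{k}\Big(1-\frac1m\Big)^{m}\le\frac{k+3}{e}.$$
Since $1-2/r\le(1-1/r)^2$, the events $\{y_i>1\}$ have nonpositive pairwise covariances. The conditional variance is thus at most the conditional mean. Apply Chebyshev's inequality and average over the conditioning. ∎

**Corollary 13.** *For every $p\in(0,1/e)$ and all large $s$, the coordinate layer under $\mu_{s,k}$ with $k=\lfloor eps\rfloor-3$ has all rates at most $p$, and $p_0\le O_p(\sqrt s)\,(1-ep)^s$.*

**Proof.** By symmetry and Lemma 12, each rate is at most $(k+3)/(es)\le p$. Put $\kappa=m/s$. Rearranging the definition of $\rho_{s,k}$ gives
$$\rho_{s,k}=\frac{(1-\kappa)^{s-1}}{\binom sm\kappa^m(1-\kappa)^{s-m}}.$$
The denominator is $\Omega(1/\sqrt s)$ by Stirling's formula. The numerator is $O_p((1-ep)^s)$, because $\kappa\ge ep-3/s$. ∎

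The activation pattern is invariant under positive scaling of $x$. It therefore has the same law under $\mu_{s,k}$ as under the uniform distribution on the polytope $C_{s,k}\cap\{\sum_ix_i\ge-1\}$. So Theorem 7 is tight already for convex bodies.

Its threshold $1/e$ cannot be raised either. Under the uniform distribution on the simplex $\{x\in\mathbb R^s:x\ge0,\ \sum_ix_i=s\}$, the neurons $x_j-1$ have rates $(1-1/s)^{s-1}\to1/e$, and $p_0=0$.

## 5 Sparsity on a Fraction of the Inputs

We next assume only that $N\le k$ with probability $\alpha$. The mean of $N$ may now be arbitrarily large.

**Theorem 14.** *Let $\alpha,\eta\in(0,1)$ and $\gamma=\frac\eta2\,\alpha^{1+1/\eta}$.*

1. *Let $\mu$ be log-concave and $k\ge1$. If a layer has $\Pr[N\le k]\ge\alpha$ and all rates at most $\eta\gamma/(2e)$, then*
$$p_0\ge\gamma\exp\big(-(1+\eta)^3ek\big).$$
2. *For every $\delta>0$ and all large $k$, there are a log-concave distribution and a layer with all rates at most $\delta$ such that*
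$$\Pr[N\le k]\ge1-k^{-1/3}\qquad\text{and}\qquad p_0\le\exp\big(-ek+O(k^{2/3})\big).$$

We cannot simply condition on $\{N\le k\}$, since this set need not be convex. We replace it by a random polyhedron.

**Lemma 15.** *Let $\alpha,\eta,\gamma$ be as above. If $k\ge1$ and $\Pr[N\le k]\ge\alpha$, then there is a polyhedron $P$ with $\mu(P)\ge\gamma$ and $\mathbb E[N\mid P]\le(1+\eta)^2k$.*

**Proof.** Let $u=\log(1/\alpha)/(\eta k)$ and $g=\mathbb Ee^{-uN}$. Then $g\ge\alpha e^{-uk}=\alpha^{1+1/\eta}$. By concavity of $y\log(1/y)$,
$$\mathbb E[Ne^{-uN}]\le\frac{g\log(1/g)}u\le(1+\eta)kg .$$
Form $S\subseteq[s]$ by including each neuron independently with probability $1-e^{-u}$. Let $P_S$ be the polyhedron on which all neurons of $S$ are inactive. A point $x$ lies in $P_S$ with probability $e^{-uN(x)}$. Hence, for $k'=(1+\eta)^2k$,
$$\mathbb E_S\int_{P_S}(k'-N)\,d\mu\ \ge\ g\big(k'-(1+\eta)k\big)=\frac{\eta}{1+\eta}\,gk'\ \ge\ \gamma k' .$$
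Fix $S$ for which the integral is at least $\gamma k'$. Since $N\ge0$, we get $\mu(P_S)\ge\gamma$. Since the integral is positive, we get $\mathbb E[N\mid P_S]\le k'$. ∎

**Proof of Theorem 14.** For the first part, condition on the polyhedron of Lemma 15. The conditional distribution is log-concave, and the conditional rates are at most $\eta/(2e)$. By Corollary 10, the conditional silent probability is at least
$$\exp\Big(-\frac{e(1+\eta)^2k}{1-\eta/2}\Big)\ge\exp\big(-(1+\eta)^3ek\big).$$
Multiplying by $\mu(P)\ge\gamma$ gives the claim.

For the second part, let $k^*=\lfloor e(k-k^{2/3})\rfloor-3$ and $s\ge\max\{k^*+2,\,k/\delta\}$. Take the coordinate layer under $\mu_{s,k^*}$. In Lemma 12 we have $\bar N\le k-k^{2/3}$, so the rates are at most $\delta$ and $\Pr[N>k]\le k/k^{4/3}$. By Theorem 11 and Stirling's formula,
$$p_0\le \frac{k^*!}{(k^*+1)^{k^*}}=\exp\big(-k^*+O(\log k)\big).\qquad∎$$

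The same tools show that everywhere-sparse networks on convex domains are plentiful. For instance, any layer that is sparse on a constant fraction of Gaussian inputs is sparse on the whole support of a truncated Gaussian.

**Proposition 16.** *Let $\mu$ be log-concave. Under the hypotheses of Lemma 15, there is a polyhedron $Q$ with $\mu(Q)\ge\eta\gamma/2$ such that $N\le(1+\eta)^3ek$ on the support of $\mu(\,\cdot\mid Q)$.*

**Proof.** Work under $\mu(\,\cdot\mid P)$ and discard the neurons of rate zero. Take $a_j$ from Lemma 9, or $a_j=0$ if the rate is one. The function $\Phi=\sum_j\sigma(1+a_j\ell_j)$ is convex and piecewise linear. It satisfies $\Phi\ge N$ and $\mathbb E[\Phi\mid P]\le e(1+\eta)^2k$. Let $Q=P\cap\{\Phi\le(1+\eta)^3ek\}$. Markov's inequality gives $\mu(Q\mid P)\ge\eta/(1+\eta)\ge\eta/2$. ∎

## 6 Firing Rates in $\mathcal H_{n,s,1}$

**Theorem 17.** *Let $s\ge2$, let $p_1,\dots,p_s>0$, and suppose that $p_0=1-\sum_{j\ge1}p_j\ge0$. These are the rates of a network in $\mathcal H_{n,s,1}$, for some $n$ and some log-concave distribution, if and only if*
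$$\sum_{j=1}^s\frac{p_j}{p_0+2p_j}\le1. \tag{2}$$

To prove necessity, we assign each neuron its own part of the silent region. Isoperimetry then shows that this part has measure at least $p_jp_0/(p_0+2p_j)$.

**Proof.** *Necessity.* Passing to the affine hull of the support $C$, we may assume that $\mu$ has a density.

For $i\ne j$, the image of $C$ under $(\ell_i,\ell_j)$ is convex and misses the open positive quadrant. For each unordered pair we can therefore fix $\beta_{ij},\beta_{ji}\ge0$, not both zero, such that
$$\beta_{ij}\ell_i+\beta_{ji}\ell_j\le0\quad\text{on }C.$$
Both coefficients are positive, since both neurons fire somewhere on $C$. Define the concave function
$$g_i=\min_{j\ne i}\Big(-\frac{\beta_{ji}}{\beta_{ij}}\,\ell_j\Big).$$
Then $\ell_i\le g_i$ on $C$.

Fix $i$. The closed convex set $D=\{x\in C:g_i(x)\ge0\}$ consists of the inputs at which no neuron other than $i$ is active. So $\mu(D)=p_0+p_i$. Partition $D$ into
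$$S_1=\{\ell_i>0\},\qquad S_2=\{\ell_i+g_i\le0\},\qquad V_i=\{\ell_i\le0<\ell_i+g_i\}.$$
The sets $S_2$ and $V_i$ partition the silent part of $C$. Writing $q_i=\mu(V_i)$, we have $\mu(S_1)=p_i$ and $\mu(S_2)=p_0-q_i$.

On $V_i$ we have $\beta_{ij}\ell_i>\beta_{ji}\ell_j$ for every $j\ne i$, and on $V_j$ the reverse inequality holds. So $V_1,\dots,V_s$ are disjoint, and
$$\sum_iq_i\le p_0. \tag{3}$$

Let $D_R$ be the intersection of $D$ with a ball of large radius $R$. We claim that $d_{D_R}(x,y)\ge1$ for all $x\in S_1\cap D_R$ and $y\in S_2\cap D_R$. Parametrize their chord by $[0,1]$, with $x$ at $u$ and $y$ at $v>u$, and view $\ell_i$ and $g_i$ as functions of the parameter.

Since $\ell_i(u)>0\ge\ell_i(v)$, the number $A=\ell_i(0)$ is positive. We have $g_i(0)\ge A$ and $g_i(1)\ge0$, so concavity gives $g_i(v)\ge(1-v)A$. As $y\in S_2$, this yields $\ell_i(v)\le-(1-v)A$. Since $\ell_i$ is affine,
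$$0<v\,\ell_i(u)=(v-u)A+u\,\ell_i(v)\le A\big(v-u-u(1-v)\big).$$
This proves the claim.

Apply Lemma 6 to $\mu(\,\cdot\mid D_R)$ and let $R\to\infty$. We obtain $q_i(p_0+p_i)\ge p_i(p_0-q_i)$, that is,
$$q_i\ge\frac{p_0\,p_i}{p_0+2p_i}.$$
Together with (3), this proves (2) when $p_0>0$.

If $p_0=0$, replace every $\ell_j$ by $\ell_j-\eta$ for a small $\eta>0$. The layer remains $1$-sparse, and the inputs with $0<\ell_1\le\eta$ become silent. These inputs have positive probability, because $\ell_1(x)$ is log-concave and $0<p_1<1$. So (2) holds for the shifted layer. Letting $\eta\to0$ proves it for the original one.

*Sufficiency.* If $p_0=0$, then (2) forces $s=2$, and we split an interval at a point. Otherwise, put
$$\lambda_j=\frac{p_j}{p_0+2p_j}<\frac12,\qquad \Lambda=\sum_j\lambda_j\le1.$$
On the cone $\{x\in\mathbb R^s:x_i+x_j\le0\text{ for all }i\ne j\}$, consider the log-concave function
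$$f(x)=\Big(\prod_j\lambda_j\Big)\exp\Big(\sum_j\lambda_jx_j-(1-\Lambda)\max_j\sigma(x_j)\Big).$$
The coordinate layer is $1$-sparse on this cone, and its silent region has $f$-mass $1$. When $x_j=a>0$, the constraints say exactly that every other coordinate is at most $-a$. So the region $\{x_j>0\}$ has mass
$$\int_0^\infty\lambda_j\,e^{\lambda_ja-(1-\Lambda)a}\,e^{-(\Lambda-\lambda_j)a}\,da=\frac{\lambda_j}{1-2\lambda_j}=\frac{p_j}{p_0}.$$
Thus $p_0f$ is a probability density with the required rates. ∎

**Corollary 18.** *Under a log-concave distribution, a network in $\mathcal H_{n,s,1}$ with rates $p_1\ge\dots\ge p_s$ satisfies*
$$p_0\ge p_3+\dots+p_s,\qquad\text{equivalently}\qquad p_0\ge\frac{1-p_1-p_2}2 .$$
*For every $s\ge2$, equality is attained with all rates equal to $1/(2s-2)$.*

**Proof.** We may assume that $s\ge3$ and that all rates are positive. The first two terms of (2) are each at least $p_3/(p_0+2p_3)$. For $j\ge3$, the $j$-th term is at least $p_j/(p_0+2p_3)$. Hence $2p_3+\sum_{j\ge3}p_j\le p_0+2p_3$. The stated equal rates give $p_0=(s-2)/(2s-2)$ and satisfy (2) with equality. ∎

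In geometric terms, pairwise disjoint caps of a convex body, each of relative volume at most $\delta$, cover at most a $\frac12+\delta$ fraction of the body in any dimension.

## 7 Discussion & Future Directions

The perfect switching that makes sparse networks expressive on the hypercube is impossible under log-concave inputs. The obstruction depends only on the firing rates, so extra width or dimension cannot remove it. It is strongest for small $k$ and decays exponentially as $k$ grows.

Our bounds are sharp in terms of the rates, in terms of the typical number of active neurons, and for $k=1$. One constant remains undetermined. If $k$ is a bound on $N$ over the entire support and the rates tend to zero, we have shown only that the infimum of $p_0$ lies between $e^{-ek}$ and $k!/(k+1)^k=e^{-k+O(\log k)}$. We expect the latter value to be correct.

**Conjecture 19.** *For fixed $k$, every network in $\mathcal H_{n,s,k}$ with rates at most $\delta$ under a log-concave distribution has $p_0\ge k!/(k+1)^k-o(1)$ as $\delta\to0$.*

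Corollary 18 proves this for $k=1$. Theorem 11 proves it for symmetric layers whose width tends to infinity.

It would also be interesting to know what the loss of perfect switching means for learning. The lower bounds of Awasthi et al. (2024) all use discrete inputs, and we do not know whether $\mathcal H_{n,s,1}$ can be learned in polynomial time under every log-concave distribution.
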